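# A Short Proof of the Coverage Theorem for Panel Tobit Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Liu, Moon, and Schorfheide (2023) that the cross-sectional coverage frequency of Bayesian set forecasts in a dynamic panel Tobit model converges to their credible level. The credible level is the posterior mean of the coverage frequency, so it suffices to bound one variance. This takes two inequalities and yields a finite-sample bound. We also clarify how the point mass at zero enters the theorem's Lipschitz assumptions, and show that these assumptions are unnecessary for Normal mixture specifications with stochastically bounded regressors.

JEL CLASSIFICATION: C11, C23, C53

KEY WORDS: Average coverage, Bayesian inference, panel data, set forecasts, Tobit model.

## 1 Introduction

This paper studies how often set forecasts for a large panel of short, censored time series contain the outcomes they are meant to predict. A Bayesian forecaster chooses the sets to have posterior coverage probability $1-\alpha$, either unit by unit or on average. The forecasts are then judged by the fraction of units whose outcomes they cover. Liu, Moon, and Schorfheide (2023), henceforth LMS, show in their Theorem 2.1 that this fraction converges to $1-\alpha$ as the cross section grows.¹ The result is not a direct consequence of the law of large numbers, because uncertainty about the common parameters makes the outcomes dependent.

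We make two contributions. First, we simplify the proof. LMS split the coverage error into two terms and treat one with a conditional law of large numbers. They write the other as an integrated difference between two posterior draws, and split it twice more according to the location of each draw. We keep their idea of conditioning on the common parameters, but observe that the mean squared coverage error is a posterior variance. A variance is at most the mean squared deviation from any constant, so we may center at the coverage probability implied by the posterior mode. The second draw, the nested splitting, and the separate limit arguments are then unnecessary. The complete proof is in Appendix A.1 and is independent of the other appendices.

Second, we settle a question about the statement. The Lipschitz assumption printed in LMS omits the point mass at zero, although their proof applies it to that point mass. We state the theorem in the form their proof uses, and show by example that it can otherwise fail. For the mixture specification that LMS estimate, with stochastically bounded regressors, the distinction is immaterial: there we prove convergence without any Lipschitz assumption.

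Our work draws on several literatures. Average coverage goes back to Wahba (1983) and Nychka (1988), and Armstrong, Kolesár, and Plagborg-Møller (2022) develop it for empirical Bayes intervals. The only earlier proof of the panel Tobit result that we know is that of LMS. Our main tool, the law of total variance, is classical; Chaudhuri, Dustin, and Clarke (2026) discuss its use for posterior predictive variances.

The argument without Lipschitz assumptions combines two known devices. One is a total variation bound for normalized densities, of the kind used to study posterior stability; see Stuart (2010) and Sprungk (2020, Theorem 8). The other is the exchangeability of the true parameter and a posterior draw, known in statistical physics as the Nishimori identity; see Zdeborová and Krzakala (2016). For conditionally i.i.d. samples, Nogales (2022) obtains total variation consistency of predictive distributions by the martingale method of Doob (1949). That setting excludes the cross-sectional feedback allowed here. None of these results is assumed in our proofs.

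Section 2 describes the model and states the coverage theorem. Section 3 examines the point mass at zero, and Section 4 concludes. The Appendix contains the proofs and the example.

¹ All references to the text and numbering of LMS are to arXiv:2110.14117, version dated May 26, 2022.

## 2 Model Specification and Forecast Coverage

For units $i=1,\ldots,N$, the model of LMS is

$$
y_{it}=\max\{y_{it}^*,0\},\qquad y_{it}^*=\lambda_i+\rho y_{it-1}^*+\beta'x_{it-1}+\sigma_i\varepsilon_{it}, \tag{1}
$$

where the shocks $\varepsilon_{it}$ are standard Normal, independent across units, and independent of the past. Given the initial regressors and a hyperparameter $\xi$, the triples $(\lambda_i,y_{i0}^*,\ln\sigma_i^2)$ are independent with correlated random effects (CRE) density $p(\cdot\,|\,x_{i,-1},\xi)$. The common parameter $\vartheta=(\rho,\beta,\xi)$ has a proper prior on a Borel subset $\Theta$ of a Euclidean space.

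The initial regressors are independent of $\vartheta$. Period-$t$ regressors may respond to earlier regressors and to the observed outcomes of all units up to period $t$. Given these, they do not depend on $\vartheta$ or on latent variables.

The goal is to forecast $y_{iT+h}$ from the data $D$ observed through period $T$. If $h>1$, any further regressor values that are needed are fixed at the forecast origin and included in $D$. Subscripts on $\mathbb P$, $\mathbb E$, and the variance $\mathbb V$ denote conditioning. Limits are taken as $N\to\infty$ with $T$ and $h$ fixed, and $D$ follows its marginal distribution under the model.

### 2.1 Posterior Predictive Densities

Let $w_i=(\lambda_i,\ln\sigma_i^2,y_{i0}^*,\ldots,y_{iT+h}^*)$ and $x_i=(x_{i,-1},\ldots,x_{iT+h-1})$. With $\phi$ the standard Normal density, define

$$
f(w_i,x_i,\vartheta)=p(\lambda_i,y_{i0}^*,\ln\sigma_i^2\,|\,x_{i,-1},\xi)\prod_{t=1}^{T+h}\frac1{\sigma_i}\,\phi\!\left(\frac{y_{it}^*-\lambda_i-\rho y_{it-1}^*-\beta'x_{it-1}}{\sigma_i}\right). \tag{2}
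$$

In homoskedastic or pooled specifications, a common $\sigma$ or $\lambda$ moves from $w_i$ to $\vartheta$. Known coefficients appear in neither.

The joint density of all variables is the product of the prior, the $N$ factors (2), and regressor terms that involve only $D$. Hence, given $(D,\vartheta)$, the vectors $w_1,\ldots,w_N$ are independent, with distributions

$$
\frac{f(w,x_i,\vartheta)}{B_i(\vartheta)}\,\mu_i(dw),\qquad B_i(\vartheta)=\int f(w,x_i,\vartheta)\,\mu_i(dw). \tag{3}
$$

Here $\mu_i$ is a product measure that does not depend on $\vartheta$. Its factors are a unit mass at $y_{it}$ for each uncensored observation, Lebesgue measure on $(-\infty,0]$ for each censored observation, and Lebesgue measure on $\mathbb R$ for each remaining coordinate. The posterior predictive distribution is obtained by drawing $\vartheta$ from its posterior and then drawing the $w_i$ from (3).

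### 2.2 Coverage of Set Forecasts

The forecast for unit $i$ is a function of $D$ of the form

$$
C_i=\{0\}\cup\bigcup_{k=1}^{K_i}[a_{ik},b_{ik}],\qquad 0\le a_{i1}<b_{i1}<\cdots<a_{iK_i}<b_{iK_i}.
$$

We also allow $C_i=\emptyset$, in which case all sums over $k$ for that unit are empty. The coverage frequency is

$$
S_N=\frac1N\sum_{i=1}^N\mathbb I\{y_{iT+h}\in C_i\}.
$$

As in the proof of LMS, the value zero is represented by the latent interval with endpoints $a_{i0}=-\infty$ and $b_{i0}=0$. Define

$$
F_{ik,N}(\vartheta)=\mathbb P_{D,\vartheta}\{a_{ik}\le y_{iT+h}^*\le b_{ik}\},\qquad k=0,\ldots,K_i.
$$

Because $y_{iT+h}^*$ has a density, the average coverage probability given $\vartheta$ is

$$
g(\vartheta)=\frac1N\sum_{i=1}^N\mathbb P_{D,\vartheta}\{y_{iT+h}\in C_i\}=\frac1N\sum_{i=1}^N\sum_{k=0}^{K_i}F_{ik,N}(\vartheta)\in[0,1]. \tag{4}
$$

The following is Theorem 2.1 of LMS, with the bound (5) and mean square convergence added.

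**Theorem 2.1.** *Assume the following.*

*(i) Given $D$, the future outcomes are drawn from their joint posterior predictive distribution.*

*(ii) The posterior has a unique mode $\bar\vartheta_N$. This mode has a neighborhood $\mathcal N_N$ on which $\|\vartheta-\bar\vartheta_N\|\le\delta_N$, where $\mathcal N_N$ and $\delta_N$ may depend on $D$ and*

$$
\delta_N\overset{p}{\longrightarrow}0,\qquad \pi_N:=\mathbb P_D\{\vartheta\notin\mathcal N_N\}\overset{p}{\longrightarrow}0.
$$

*(iii) Each $F_{ik,N}$ is Lipschitz on $\mathcal N_N$ with constant $M_{ik,N}$.*

*(iv) There is a constant $M<\infty$ such that $L_N:=\frac1N\sum_{i=1}^N\sum_{k=0}^{K_i}M_{ik,N}$ satisfies $\mathbb P\{L_N>M\}\to0$.*

*(v) The credible level is attained exactly: $\frac1N\sum_{i=1}^N\mathbb P_D\{y_{iT+h}\in C_i\}=1-\alpha$.*

*Then*

$$
\mathbb E_D\big[(S_N-(1-\alpha))^2\big]\le\frac1{4N}+L_N^2\delta_N^2+\pi_N, \tag{5}
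$$

*and $S_N\to1-\alpha$ in mean square and in probability.*

The proof is in Appendix A.1. The only feature of (3) that it uses is conditional independence, so it applies at any horizon at which the outcomes are independent given $(D,\vartheta)$. Assumption (v) covers both pointwise and average targeting, because equality for every unit implies equality on average.

The three terms in (5) reflect unit-level noise, parameter uncertainty near the mode, and posterior mass away from the mode. The bound shows that (iv) can be weakened to $L_N\delta_N\overset{p}{\to}0$, so the Lipschitz constants may diverge. Moreover, any data-dependent point of $\mathcal N_N$ can play the role of the mode.

## 3 The Point Mass at Zero

In the statement printed by LMS, the sum in (iv) starts at $k=1$. Their proof applies the Lipschitz bound to a sum that starts at $k=0$ (their term $Ia$), and Theorem 2.1 follows their proof. We now show that the difference is harmless in their specification but matters in general.

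Let $J$ be uniform on $\{1,\ldots,N\}$ and independent of all other variables.

**Theorem 3.1.** *Assume (i), (ii), (v), and the following.*

*(vi) The prior and the CRE density do not depend on $N$. The CRE density is positive and jointly continuous in $(\lambda_i,y_{i0}^*,\ln\sigma_i^2,x_{i,-1},\xi)$.*

*(vii) The regressors $x_J$ of a randomly selected unit are bounded in probability.*

*Then $S_N\to1-\alpha$ in mean square and in probability.*

The proof is in Appendix A.2. Assumption (vi) holds for the finite Normal mixtures in Section 3.1 of LMS, with the scale constants of the prior treated as fixed. Assumption (vii) is vacuous without regressors. By Markov's inequality, it also holds if the regressors have bounded sample second moments, as standardized regressors do. In these cases the theorem of LMS is therefore true as printed, and remains true if (iii) and (iv) are deleted.

With unrestricted regressors, the term $k=0$ cannot be left out.

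**Proposition 3.2.** *For every $\alpha\in(0,1)$ there is a pooled model of the form (1) in which the forecasts $C_i=\{0\}$ satisfy (i)–(v) with the sum in (iv) starting at $k=1$, but $S_N$ does not converge in probability to $1-\alpha$.*

In the example, given in Appendix A.3, a large regressor magnifies the remaining parameter uncertainty, so that the censoring of all units is governed by the same unknown quantity.

## 4 Conclusion

When set forecasts attain their credible level exactly, the mean squared coverage error is a posterior variance. Conditional independence bounds one part of this variance by $1/(4N)$, and centering at the posterior mode bounds the other. This proves the coverage theorem of LMS. The same two steps apply to other hierarchical models in which future outcomes are independent given the data and a common parameter.

## Appendix A: Proofs and a Counterexample

### A.1 Proof of Theorem 2.1

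By (i), we may generate the future outcomes by drawing $\vartheta$ from its posterior and then drawing from (3). Given $(D,\vartheta)$, the frequency $S_N$ is an average of $N$ independent indicators, so it has mean $g(\vartheta)$ and variance at most $1/(4N)$. By (v), $\mathbb E_D[S_N]=1-\alpha$. The law of total variance gives

$$
\mathbb E_D\big[(S_N-(1-\alpha))^2\big]=\mathbb E_D\big[\mathbb V_{D,\vartheta}[S_N]\big]+\mathbb V_D[g(\vartheta)]\le\frac1{4N}+\mathbb V_D[g(\vartheta)]. \tag{A.1}
$$

By (4) and (iii), $|g(\vartheta)-g(\bar\vartheta_N)|$ is at most $L_N\delta_N$ on $\mathcal N_N$ and at most one elsewhere. Since $g(\bar\vartheta_N)$ is constant given $D$,

$$
\mathbb V_D[g(\vartheta)]\le\mathbb E_D\big[(g(\vartheta)-g(\bar\vartheta_N))^2\big]\le L_N^2\delta_N^2+\pi_N. \tag{A.2}
$$

This proves (5). By (ii) and (iv), the right-hand side of (5) tends to zero in probability. The left-hand side lies in $[0,1]$, so its expectation tends to zero. Thus $S_N\to1-\alpha$ in mean square, and hence in probability. $\blacksquare$

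### A.2 Proof of Theorem 3.1

Inequality (A.1) uses only (i) and (v), so it suffices to show that $\mathbb E\big[\mathbb V_D[g(\vartheta)]\big]\to0$. Let $\tilde\vartheta$ be a posterior draw that is independent of $(\vartheta,w_1,\ldots,w_N)$ given $D$. Define

$$
R_i=\frac{f(w_i,x_i,\tilde\vartheta)}{f(w_i,x_i,\vartheta)},
$$

and write $z^+=\max\{z,0\}$.

**Bounding the Variance.** Fix $(D,\vartheta,\tilde\vartheta)$. Abbreviate $f_i=f(\cdot,x_i,\vartheta)$ and $B_i=B_i(\vartheta)$, and define $\tilde f_i$ and $\tilde B_i$ in the same way from $\tilde\vartheta$. Both normalizing constants are almost surely positive and finite. Set

$$
m_i=\int\min\{f_i,\tilde f_i\}\,d\mu_i,\qquad e_i=1-\frac{m_i}{B_i}\ge0,\qquad \tilde e_i=1-\frac{m_i}{\tilde B_i}\ge0.
$$

The densities $f_i/B_i$ and $\tilde f_i/\tilde B_i$ are both at least $\min\{f_i,\tilde f_i\}/\max\{B_i,\tilde B_i\}$. The probabilities they assign to any event therefore differ by at most $1-m_i/\max\{B_i,\tilde B_i\}\le e_i+\tilde e_i$. In particular,

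$$
|g(\vartheta)-g(\tilde\vartheta)|\le\frac1N\sum_{i=1}^N(e_i+\tilde e_i).
$$

By (3),

$$
e_i=\int\Big(1-\frac{\tilde f_i}{f_i}\Big)^{+}\frac{f_i}{B_i}\,d\mu_i=\mathbb E_{D,\vartheta,\tilde\vartheta}\big[(1-R_i)^+\big].
$$

Given $D$, the parameters $\vartheta$ and $\tilde\vartheta$ are i.i.d., so $\mathbb E[\tilde e_i]=\mathbb E[e_i]$. Using $0\le g\le1$, we obtain

$$
\mathbb E\big[\mathbb V_D[g(\vartheta)]\big]=\tfrac12\,\mathbb E\big[(g(\vartheta)-g(\tilde\vartheta))^2\big]\le\tfrac12\,\mathbb E\big|g(\vartheta)-g(\tilde\vartheta)\big|\le\mathbb E\big[(1-R_J)^+\big]. \tag{A.3}
$$

**Convergence of the Likelihood Ratio.** We first check that $(w_J,x_J,\vartheta,\tilde\vartheta)$ is tight. Both $\vartheta$ and $\tilde\vartheta$ have the prior as their marginal distribution, so they are tight in $\Theta$. The vector $x_J$ is tight by (vii).

By (vi) and Scheffé's lemma, the map $(x,\xi)\mapsto p(\cdot\,|\,x,\xi)$ is continuous into $L^1$. It sends compact sets to $L^1$-compact, and hence tight, families of densities. Thus $(\lambda_J,y_{J0}^*,\ln\sigma_J^2)$ is tight. By (1), $w_J$ is a continuous function of this triple, $x_J$, $\vartheta$, and $T+h$ standard Normal shocks, so it is tight as well.

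Next, (ii) gives $\mathbb P\{\|\vartheta-\tilde\vartheta\|>2\delta_N\}\le2\,\mathbb E[\pi_N]\to0$, and therefore $\|\vartheta-\tilde\vartheta\|\overset{p}{\to}0$. By (2) and (vi), $\ln f$ is continuous, and thus uniformly continuous on compact sets. Together with tightness, this yields

$$
\ln R_J=\ln f(w_J,x_J,\tilde\vartheta)-\ln f(w_J,x_J,\vartheta)\overset{p}{\longrightarrow}0.
$$

Since $0\le(1-R_J)^+\le1$, the right-hand side of (A.3) tends to zero. $\blacksquare$

### A.3 A Simple Counterexample

We prove Proposition 3.2. Let $\Phi$ be the standard Normal distribution function. Take $T=h=1$ and

$$
\lambda_i=0,\quad\sigma_i=1,\quad\rho=0,\quad\beta=(\vartheta,1)',\quad\vartheta\sim N(0,1),\quad x_{i,-1}=x_{i0}=(1,0)'.
$$

Let the $y_{i0}^*$ be i.i.d. $N(0,1)$ and independent of $\vartheta$. Then $y_{i1}^*=\vartheta+\varepsilon_{i1}$. Future outcomes are generated by the model, so (i) holds.

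**Assumption (ii).** Let $n$ be the number of units with $y_{i1}>0$. The posterior density is $q\propto e^{-V}$, where

$$
V(\vartheta)=\frac{\vartheta^2}2+\frac12\sum_{i:\,y_{i1}>0}(y_{i1}-\vartheta)^2-(N-n)\ln\Phi(-\vartheta).
$$

Because $\Phi$ is log-concave, $V''\ge1+n$, and the mode $\bar\vartheta_N$ is unique. This curvature bound and an integration by parts give

$$
(1+n)\,\mathbb E_D\big[(\vartheta-\bar\vartheta_N)^2\big]\le\mathbb E_D\big[(\vartheta-\bar\vartheta_N)V'(\vartheta)\big]=1.
$$

Let $\mathcal N_N$ be the closed interval of radius $\delta_N=(1+n)^{-1/4}$ around the mode. Markov's inequality gives $\pi_N\le(1+n)^{-1/2}$. Given $\vartheta$, the count $n$ is binomial with success probability $\Phi(\vartheta)>0$. Hence $n\overset{p}{\to}\infty$, and (ii) holds.

**Assumptions (iii)–(v).** Put $r=N\max q$. By the intermediate value theorem and strict monotonicity, there is a unique $c$ with

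$$
\int\Phi\big(r(c-\vartheta)\big)\,q(\vartheta)\,d\vartheta=1-\alpha.
$$

Set $x_{i1}=(r,-rc)'$ for all $i$. These regressors are functions of the observed period-1 outcomes, so they are admissible and leave the posterior unchanged.

Now $y_{i2}^*=r(\vartheta-c)+\varepsilon_{i2}$, and the forecasts $C_i=\{0\}$ have

$$
F_{i0,N}(\vartheta)=g(\vartheta)=\Phi\big(r(c-\vartheta)\big).
$$

This function is Lipschitz, so (iii) holds. Since $K_i=0$, the sum in (iv) is empty if it starts at $k=1$. By the choice of $c$, every $C_i$ has posterior coverage probability exactly $1-\alpha$, so (v) holds.

**Failure of Convergence.** A change of variables gives

$$
\mathbb E_D\big[g(\vartheta)(1-g(\vartheta))\big]\le\frac{\max q}{r}\int_{-\infty}^{\infty}\Phi(z)\Phi(-z)\,dz\le\frac2N\int_0^\infty\Phi(-z)\,dz\le\frac1N.
$$

Since $\mathbb E_D[g(\vartheta)]=1-\alpha$, the equality in (A.1) implies

$$
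\mathbb E_D\big[(S_N-(1-\alpha))^2\big]\ge\mathbb V_D[g(\vartheta)]=\alpha(1-\alpha)-\mathbb E_D\big[g(\vartheta)(1-g(\vartheta))\big]\ge\alpha(1-\alpha)-\frac1N.
$$

Thus $S_N$ does not converge to $1-\alpha$ in mean square. Because it is bounded, it does not converge to $1-\alpha$ in probability either. $\blacksquare$
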